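\documentclass[11pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\AF}{\mathit{AF}}
\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\att}{\mathit{att}}
\newcommand{\inn}{\mathtt{in}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\undec}{\mathtt{undec}}
\newcommand{\Lab}{\mathcal{L}ab}
\newcommand{\MM}{\mathcal{MM}}
\newcommand{\best}{\mathit{best}}

\begin{document}

\title{Tractable Strong Admissibility, a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strongly admissible labelling explains why an argument belongs to the grounded
extension, and its min-max numbering shows that the explanation is not circular.
Caminada and Harikrishnan gave algorithms that compute both in cubic time, for
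any argument in the grounded extension of a finite argumentation framework. We
give a short proof of their theorem, for the same algorithms. The eight lemmas
behind their construction phase are replaced by one, which says that each pass
through the queue applies Dung's characteristic function once. The number of an
argument then depends only on its label and on the pass in which it was labelled,
so the min-max equations can be read off from the output. No theory of strong
admissibility is assumed beyond the definitions.
\end{abstract}

\section{Introduction} \label{sec-intro}

Someone who asks why an argument is accepted under grounded semantics rarely
needs to see the whole grounded extension. A defence of that one argument, traced
back to unattacked arguments, is enough. Strong admissibility makes this idea
precise. The notion is due to Baroni and Giacomin \cite{BG07}. Its labelling
form, in which a \emph{min-max numbering} rules out circular defences, was
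developed by Caminada and Dunne \cite{Cam14,CD19}.

Smallest explanations of this kind are hard to compute \cite{CD20,DW20}. Caminada
and Harikrishnan \cite{CH22,CH25} therefore proposed a method that does not
insist on minimality. A construction phase, adapted from the grounded semantics
algorithm of Nofal, Atkinson and Dunne \cite{NAD21}, labels and numbers arguments
until the queried argument is accepted. A pruning phase then keeps the part that
is used in defending it. Their main theorem \cite[Theorems 19--22]{CH22} states
that, for a finite framework and a queried argument in its grounded extension,
the method returns in cubic time a strongly admissible labelling that accepts the
argument, together with the exact min-max numbering, and that pruning never
enlarges the labelling.

Most of the work in their proof goes into the construction phase. It takes eight
lemmas, four of which are inductions over the execution, and it invokes the
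theorem of \cite{CD19} that the grounded labelling is the greatest strongly
admissible labelling.\footnote{Statement numbers and comparisons refer to the
report \cite{CH22}, which contains the full proofs. We know of no shorter earlier
proof, but have not consulted the full text of the journal version \cite{CH25}.}
That proof shows that each step \emph{preserves} the desired properties. We
instead determine \emph{what is computed}: after $k$ passes through the queue,
the accepted arguments are those of $F^{k+1}(\emptyset)$, where $F$ is the
characteristic function, and the only numbers assigned in pass $k$ are $2k$ and
$2k+1$. This takes one induction of a few lines, after which termination,
correctness and the running time follow by inspection.

The ingredients are classical. The iteration of $F$ is due to Dung \cite{Dun95},
and cutting the run of a queue into layers is the usual way to analyse
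breadth-first search. Lud\"ascher and Xia \cite{LX23} point out, without proof,
that min-max numbers correspond to the lengths of positions in a win-move game,
which arise as stage numbers of a fixpoint computation. Bowers, Xia and
Lud\"ascher \cite{BXL24} compute these lengths in rounds, by repeated sweeps over
the unlabelled positions. Our contribution is to turn this viewpoint into a
complete proof for the algorithms of \cite{CH22}, with their counters, their
queue and their early exit.

Section \ref{sec-prelim} collects the definitions. Section \ref{sec-alg} states
the three algorithms and proves them correct, ending with the main result
(Theorem \ref{th-main}). Section \ref{sec-disc} compares the two proofs, and
Section \ref{sec-epi} adds a remark on the running time.

\section{Preliminaries} \label{sec-prelim}

We use the definitions of \cite{CH22}. In particular, all frameworks are finite.

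\begin{definition}
An \emph{argumentation framework} $\AF = (\Ar, \att)$ consists of a finite set
$\Ar$ of arguments and an attack relation $\att \subseteq \Ar \times \Ar$. We
write $x^-$ for the set of attackers of $x$, $x^+$ for the set of arguments
attacked by $x$, and $S^+ = \bigcup_{x \in S} x^+$ for $S \subseteq \Ar$.
\end{definition}

\begin{definition}
The \emph{characteristic function} is $F(S) = \{ x \in \Ar \mid x^- \subseteq
S^+ \}$. A set $S$ is \emph{conflict-free} if $S \cap S^+ = \emptyset$. The
\emph{grounded extension} $G$ is the least conflict-free fixed point of $F$.
\end{definition}

Put $G_0 = \emptyset$ and $G_{k+1} = F(G_k)$. It is standard \cite{Dun95} that
\begin{equation} \label{eq-chain}
G_0 \subseteq G_1 \subseteq \dots \subseteq G,
\qquad \text{and } G_k = G \text{ for all large } k.
\end{equation}
Indeed, $F$ is monotone and fixes $G$, so the sets $G_k$ ascend inside $G$. By
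finiteness they reach a fixed point. Being a subset of $G$, it is conflict-free,
and so it equals $G$.

\begin{definition}
A \emph{labelling} is a map $\Lab : \Ar \to \{\inn, \out, \undec\}$. The sets of
arguments it labels $\inn$ and $\out$ are denoted by $\inn(\Lab)$ and
$\out(\Lab)$. It is \emph{admissible} if every $\inn$ argument has only $\out$
attackers and every $\out$ argument has an $\inn$ attacker. We write $\Lab
\sqsubseteq \Lab'$ if $\inn(\Lab) \subseteq \inn(\Lab')$ and $\out(\Lab)
\subseteq \out(\Lab')$.
\end{definition}

\begin{definition}
A \emph{min-max numbering} of an admissible labelling $\Lab$ is a map $\MM :
\inn(\Lab) \cup \out(\Lab) \to \mathbb{N} \cup \{\infty\}$ such that
\begin{align}
\MM(x) &= 1 + \max \{ \MM(y) \mid y \in x^- \cap \out(\Lab) \}
  && \text{for } x \in \inn(\Lab), \label{eq-in} \\
\MM(x) &= 1 + \min \{ \MM(y) \mid y \in x^- \cap \inn(\Lab) \}
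  && \text{for } x \in \out(\Lab), \label{eq-out}
\end{align}
where $\max \emptyset = 0$. The labelling is \emph{strongly admissible} if its
min-max numbering does not take the value $\infty$.
\end{definition}

This definition relies on the min-max numbering being unique \cite{CD19}. To see
that it is, note that $\{ x \mid \MM(x) \leq 0 \}$ is empty, and that
\eqref{eq-in} and \eqref{eq-out} determine $\{ x \mid \MM(x) \leq i+1 \}$ from
$\{ x \mid \MM(x) \leq i \}$. So when an algorithm outputs a labelling with
finite numbers, all we have to check is admissibility and the two equations.

As a running example, a variant of one in \cite{CH22}, take the framework with
the attacks
\[
B \to D, \qquad C \to D, \qquad D \to E \to H \to A \to D .
\]
Here $G_1 = \{B,C\}$, $G_2 = \{B,C,E\}$ and $G_3 = \{A,B,C,E\} = G$. Labelling
$A,E$ $\inn$ and $D,H$ $\out$ is admissible, but all four numbers are $\infty$.
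If $B$ is labelled $\inn$ as well, then $B,D,E,H,A$ are numbered $1,2,3,4,5$, and
the labelling is strongly admissible.

For running times we write $n = |\Ar|$ and $m = |\att| \leq n^2$, and count
elementary operations at unit cost. The sets $x^+$ and $x^-$ are given as lists.
Building these from an adjacency matrix would take $O(n^2)$ time, which does not
affect the cubic bounds.

\section{The Algorithms} \label{sec-alg}

The three algorithms below are those of \cite{CH22}, in compressed
notation.\footnote{Our $Q$ and $c$ are called $\mathtt{unproc\_in}$ and
$\mathtt{undec\_pre}$ there. We set all labels to $\undec$ before the first loop
of Algorithm \ref{alg-construct} rather than during it, so that every argument
has a label even if the algorithm halts inside that loop.} Algorithm
\ref{alg-construct} constructs a labelling, Algorithm \ref{alg-prune} prunes one,
and Algorithm \ref{alg-combine} does both. Our statements hold for every order in
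which a for loop may run through its set, and for every way of making the choices
left open.

\subsection{Algorithm \ref{alg-construct}}

Algorithm \ref{alg-construct} works forward from the unattacked arguments.
Accepted arguments wait in a first-in first-out queue $Q$. When one leaves the
queue, the arguments it attacks are labelled $\out$, and a counter $c$ detects
which further arguments are now defended.

\begin{algorithm}[ht]
\caption{Construction \cite{CH22}} \label{alg-construct}
\begin{algorithmic}[1]
\Statex \textbf{Input:} a framework $\AF$ and an argument $A \in G$.
\Statex $\textsc{Accept}(Z,i)$ stands for: append $Z$ to $Q$;
        $\Lab(Z) \gets \inn$; $\MM(Z) \gets i$;
\Statex \qquad if $Z = A$, halt with output $\Lab$ and $\MM$.
\State $\Lab \gets$ the all-$\undec$ labelling; $Q \gets [\,]$            % 1
\For{each $X \in \Ar$}                                                    % 2
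  \State $c(X) \gets |X^-|$                                               % 3
  \State \textbf{if} $c(X) = 0$ \textbf{then} $\textsc{Accept}(X,1)$      % 4
\EndFor
\While{$Q$ is not empty}                                                  % 5
  \State remove the front element $X$ of $Q$                              % 6
  \For{each $Y \in X^+$ with $\Lab(Y) \neq \out$}                         % 7
    \State $\Lab(Y) \gets \out$; $\MM(Y) \gets \MM(X)+1$                  % 8
    \For{each $Z \in Y^+$ with $\Lab(Z) = \undec$}                        % 9
      \State $c(Z) \gets c(Z)-1$                                          % 10
      \State \textbf{if} $c(Z) = 0$ \textbf{then}
             $\textsc{Accept}(Z,\MM(Y)+1)$                                % 11
    \EndFor
  \EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

We divide the run into \emph{rounds}. Round $0$ consists of lines 1--4. For $k
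\geq 1$, round $k$ consists of the iterations of the while loop that remove the
arguments accepted in round $k-1$ (there may be none). Since $Q$ is first-in
first-out, each round is over before the next one starts. In the running example,
round $0$ accepts $B$ and $C$, round $1$ labels $D$ $\out$ and accepts $E$, and
round $2$ labels $H$ $\out$ and accepts $A$.

By the tests on lines 7 and 9, an $\out$ argument is never labelled again. So as
long as $Z$ is $\undec$, its counter drops exactly once for each attacker that
becomes $\out$. In other words:
\begin{itemize}
\item[$(*)$] line 11 accepts an $\undec$ argument precisely when the last of its
attackers has become $\out$.
\end{itemize}

The following lemma describes the rounds. It ignores the instruction to halt, of
which the only effect is to cut the run short.

\begin{lemma} \label{lem-rounds}
Run Algorithm \ref{alg-construct} on a finite framework, ignoring the instruction
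to halt. No argument is labelled more than once after line 1. For every $k \geq
0$, at the end of round $k$ we have
\[
\out(\Lab) = G_k^+ \qquad \text{and} \qquad \inn(\Lab) = G_{k+1}.
\]
An argument labelled in round $k$ is numbered $2k$ if it is $\out$, and $2k+1$ if
it is $\inn$.
\end{lemma}

\begin{proof}
We use induction on the rounds. Round $0$ labels nothing $\out$ and accepts the
unattacked arguments, which form $G_1$, with number $1$.

Consider the end of round $k \geq 1$. The arguments removed from $Q$ so far are
those accepted before round $k$, that is, the members of $G_k$. Hence lines 7--8
have labelled exactly $G_k^+$ $\out$. This set contains no member of $G_{k+1}$,
by \eqref{eq-chain} and because $G$ is conflict-free. By line 4 and $(*)$, the
arguments accepted so far are therefore exactly those with all their attackers in
$G_k^+$. They form $F(G_k) = G_{k+1}$, so none of them has been relabelled
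$\out$, and the test on line 9 keeps them from being accepted twice. Finally,
every $X$ removed in round $k$ has number $2k-1$, so lines 8 and 11 assign the
numbers $2k$ and $2k+1$.
\end{proof}

All the required properties of the algorithm can now be read off.

\begin{theorem} \label{th-construct}
Given a finite framework and a member $A$ of its grounded extension, Algorithm
\ref{alg-construct} halts in $O(n+m)$ time. Its output $\Lab$ is strongly
admissible, labels $A$ $\inn$, and has min-max numbering $\MM$.
\end{theorem}

\begin{proof}
By \eqref{eq-chain} and Lemma \ref{lem-rounds}, some round accepts $A$, and the
algorithm halts at that point. Each argument is labelled at most once, so each
list $x^+$ is scanned at most once, on line 7 or on line 9. This gives the time
bound.

By Lemma \ref{lem-rounds}, all numbers in the output are finite. Let $x$ be an
argument that is $\inn$ or $\out$ in the output, and let $k$ be the round in
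which it was labelled.
\begin{enumerate}
\item Suppose $x$ is $\inn$, so that $\MM(x) = 2k+1$. If $k = 0$, it has no
attackers. Otherwise, by $(*)$, all its attackers became $\out$ before it was
accepted, the last of them in round $k$. In both cases the maximum in
\eqref{eq-in} is $2k$.
\item Suppose $x$ is $\out$, so that $\MM(x) = 2k$. The argument $X$ being
processed when $x$ was labelled is an $\inn$ attacker with number $2k-1$. An
$\inn$ attacker with a smaller number would have left $Q$ before round $k$, and
$x$ would have been $\out$ from then on. So the minimum in \eqref{eq-out} is
$2k-1$.
\end{enumerate}
Thus $\Lab$ is admissible, and $\MM$ satisfies \eqref{eq-in} and \eqref{eq-out}.
\end{proof}

\subsection{Algorithm \ref{alg-prune}}

Algorithm \ref{alg-prune} works backward from $A$, inside a given strongly
admissible labelling $\Lab_I$ with min-max numbering $\MM_I$. Let $\best(y)$
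consist of those members of $y^- \cap \inn(\Lab_I)$ on which $\MM_I$ is smallest.
Along with an $\inn$ argument the algorithm keeps all its attackers, and along
with an $\out$ argument $y$ it keeps a member of $\best(y)$.

\begin{algorithm}[ht]
\caption{Pruning \cite{CH22}} \label{alg-prune}
\begin{algorithmic}[1]
\Statex \textbf{Input:} a framework $\AF$, a strongly admissible labelling
        $\Lab_I$, its min-max numbering $\MM_I$, and an argument
        $A \in \inn(\Lab_I)$.
\State $\Lab_O \gets$ the all-$\undec$ labelling; $Q \gets [A]$           % 1
\State $\Lab_O(A) \gets \inn$; $\MM_O(A) \gets \MM_I(A)$                  % 2
\While{$Q$ is not empty}                                                  % 3
  \State remove the front element $X$ of $Q$                              % 4
  \For{each $Y \in X^-$}                                                  % 5
    \State $\Lab_O(Y) \gets \out$; $\MM_O(Y) \gets \MM_I(Y)$              % 6
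    \If{$\best(Y) \cap \inn(\Lab_O) = \emptyset$}                         % 7
      \State choose $Z \in \best(Y)$ and append it to $Q$                 % 8
      \State $\Lab_O(Z) \gets \inn$; $\MM_O(Z) \gets \MM_I(Z)$            % 9
    \EndIf
  \EndFor
\EndWhile
\State output $\Lab_O$ and $\MM_O$                                        % 10
\end{algorithmic}
\end{algorithm}

Applied to the output of Algorithm \ref{alg-construct} in the running example, it
keeps $A$, $H$, $E$, $D$ and one member of $\best(D) = \{B,C\}$. The proof of its
correctness is in substance that of \cite{CH22}: whatever determines a maximum or
a minimum is kept.

\begin{theorem} \label{th-prune}
Given a finite framework, a strongly admissible labelling $\Lab_I$ with its
min-max numbering $\MM_I$, and $A \in \inn(\Lab_I)$, Algorithm \ref{alg-prune}
halts in $O(n^3)$ time. Its output $\Lab_O$ is strongly admissible, labels $A$
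$\inn$, and has min-max numbering $\MM_O$. Moreover, $\Lab_O \sqsubseteq \Lab_I$
and $\MM_O$ is a restriction of $\MM_I$.
\end{theorem}

\begin{proof}
Only members of $\inn(\Lab_I)$ enter $Q$. Since $\Lab_I$ is admissible, each $Y$
on line 5 lies in $\out(\Lab_I)$ and has $\best(Y) \neq \emptyset$. So every
label and number written on lines 2, 6 and 9 is a copy of the one in the input,
and is never changed afterwards. This proves the last sentence of the theorem,
and shows that $A$ stays $\inn$ and that all numbers are finite. By the test on
line 7, no argument enters $Q$ twice. Lines 6--9 are thus run at most once per
attack, at cost $O(n)$ each time, so the algorithm halts in $O(n^3)$ time.

By then every $\inn$ argument of $\Lab_O$ has left $Q$, so all its attackers are
$\out$, and the maximum in \eqref{eq-in} is the same as in the input. Every
$\out$ argument $y$ of $\Lab_O$ has an $\inn$ attacker from $\best(y)$, by lines
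7--9, and has gained no new $\inn$ attackers. So the minimum in \eqref{eq-out} is
also the same as in the input. Thus $\Lab_O$ is admissible, and $\MM_O$ satisfies
\eqref{eq-in} and \eqref{eq-out}.
\end{proof}

\subsection{Algorithm \ref{alg-combine}}

Algorithm \ref{alg-combine} chains the two phases, and the main theorem of
\cite{CH22} follows by chaining the two results above.

\begin{algorithm}[ht]
\caption{Construction followed by pruning \cite{CH22}} \label{alg-combine}
\begin{algorithmic}[1]
\Statex \textbf{Input:} a framework $\AF$ and an argument $A \in G$.
\State $(\Lab_I, \MM_I) \gets$ the output of Algorithm \ref{alg-construct} on
       $\AF$ and $A$
\State $(\Lab, \MM) \gets$ the output of Algorithm \ref{alg-prune} on
       $\AF$, $\Lab_I$, $\MM_I$ and $A$
\State output $\Lab$ and $\MM$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Caminada and Harikrishnan] \label{th-main}
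Given a finite framework with $n$ arguments and a member $A$ of its grounded
extension, Algorithm \ref{alg-combine} halts in $O(n^3)$ time. Its output $\Lab$
is strongly admissible, labels $A$ $\inn$, and has min-max numbering $\MM$.
Moreover, $\Lab \sqsubseteq \Lab_I$, where $\Lab_I$ is the labelling returned by
Algorithm \ref{alg-construct} on line 1.
\end{theorem}

\begin{proof}
By Theorem \ref{th-construct}, line 1 takes $O(n^2)$ time and yields an input
that meets the hypotheses of Theorem \ref{th-prune}. That theorem gives all the
claims.
\end{proof}

\section{Discussion} \label{sec-disc}

Theorems \ref{th-construct}, \ref{th-prune} and \ref{th-main} cover every theorem
of \cite{CH22}. The saving lies in the construction phase, where three parts of
the original proof are no longer needed.
\begin{enumerate}
\item Lemmas 3--5 and 7 of \cite{CH22} show that the numbers are positive, sorted
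along the queue, and finite. Here the numbers are known explicitly.
\item Lemmas 2 and 6 of \cite{CH22} maintain admissibility and the min-max
equations while the labelling grows. This means revisiting old arguments whenever
new ones are labelled, and treating separately an exit in the middle of an
iteration. Here each argument is checked once, in the output, and it does not
matter where the run stopped. Of these two lemmas we retain only the observation
$(*)$ about the counters.
\item To see that $A$ is reached, Lemmas 8 and 9 of \cite{CH22} show that an
uninterrupted run ends in a labelling that is both complete and strongly
admissible, and identify it as the grounded labelling by means of \cite{CD19}.
Here $A$ is reached because it lies in some $G_k$.
\end{enumerate}

The argument by rounds also settles two small points in the original text. The
termination proof there takes for granted that an $\inn$ label is never
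overwritten, although the test on our line 7 does not by itself exclude this.
Lemma \ref{lem-rounds} derives it from the conflict-freeness of $G$. Also, the
proof of Lemma 6 there asserts that an argument has only one $\inn$ attacker at
the moment it becomes $\out$. This fails for $D$ in our running example. The step
can be repaired using the order of the queue, and our proof makes no such
assumption.

We have not addressed how close the output comes to a smallest strongly
admissible labelling. For that question we refer to the experiments in
\cite{CH22}.

\section{Epilogue} \label{sec-epi}

The linear bound in Theorem \ref{th-construct} matches the bound of \cite{NAD21}
for the grounded extension, so the cubic term in Theorem \ref{th-main} comes from
pruning alone. It can be avoided by letting line 5 of Algorithm \ref{alg-prune}
skip every $Y$ that is already $\out$ in $\Lab_O$. The output stays the same: on
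a repeated visit to $Y$, line 6 rewrites the same values and the test on line 7
fails. With this change each list $x^-$ is scanned a bounded number of times, so
Algorithm \ref{alg-combine} runs in $O(n+m)$ time when the framework is given by
adjacency lists.

\end{document}
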